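# A ceiling on correlation transfer in integrate-and-fire neurons driven by white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two identical, unconnected neurons are expected to become perfectly correlated as their inputs do. We determine when this happens for one-variable integrate-and-fire (IF) neurons with white noise input, a finite reset, and a smooth drift that is leaky at low voltages and meets mild technical conditions. The spike count correlation tends to one if and only if the stationary mean slope of the drift is not positive. Otherwise it stays below a ceiling, and even the entire past of the input does not determine the state of the cell. The exponential and quadratic IF models with threshold at infinity and finite reset have such a ceiling for every input mean and variance. If the threshold is finite, and the drift is strictly convex and larger at threshold than at reset, the ceiling appears above a unique critical firing rate. When such a cell also has a refractory period, we compute the high-rate limit of the ceiling in closed form. It can take any value between zero and one.

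---

Shared input is a basic source of correlated firing, and a pair of unconnected cells is the simplest setting in which to study it. If the input currents have correlation $c$, the spike counts have some correlation $\rho(c)$. Shea-Brown, Josić, de la Rocha and Doiron [1,2] computed the slope of this curve at $c=0$ for IF neurons. They found that it is governed mainly by the firing rate, and that leaky and quadratic models behave alike. Later work treated oscillators [3], and reached strong correlations for threshold-crossing models [4] and for leaky IF pairs [5]. Simulations show that the approach to perfect correlation can be very slow [6].

Whether $\rho(c)$ approaches one at all is tied to *reliability*, the ability of a neuron to repeat its response to a frozen input [7]. Reliability is the rule for smooth one-variable oscillators [8–10] and for IF models whose firing maps preserve order [11]. The familiar examples of unreliability under noise have a second variable or a second cell [10,12]. For smooth stochastic flows, the sign of a Lyapunov exponent decides whether nearby trajectories merge [13]. That theory does not cover a reset, which can make the dynamics noninvertible and, under white noise, nondifferentiable. Resets are known to produce nonmonotone firing maps [14] and intermittent phase slips [9], and Lyapunov exponents have been computed for IF cells with filtered input [15]. For noninvertible random maps, however, a positive exponent does not by itself settle whether the input determines the state [16].

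In this letter we give a necessary and sufficient condition for $\rho(c)\to1$, for white-noise IF neurons satisfying assumptions (A1)–(A3) below. Leaky cells always meet it. The exponential IF model [17], with threshold at infinity and finite reset, never does. Thus the details of spike generation, which mattered little for the weak correlations studied in [1], decide the outcome for strong ones. For finite thresholds and strictly convex drifts we locate the transition between the two behaviors. For refractory cells with finite threshold we find the ceiling at high rates.

*Model* – Two identical cells obey
$$dV_i=b(V_i)\,dt+\sigma\,dW_i,\qquad b=f+\mu,\qquad i=1,2.\tag{1}$$
Here $\sigma>0$, and $W_1,W_2$ are standard Brownian motions with correlation $c\in[0,1]$. When $V_i$ reaches $V_T$ the cell fires and ignores its input for a refractory period $\tau_r\ge0$. It is then *released* at $V_R<V_T$.

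A cell that is not refractory is *active*. Its state $X_i$ is its voltage when active, and the time since its last spike otherwise. We write $N_i(t)$ for the spike count, $\nu$ for the firing rate, and $D=\sigma^2/2$. We assume the following throughout.

- **(A1)** $V_R$ is finite and $f$ is $C^2$. For some $v_-<V_R$ we have $\sup_{v\le v_-}f'(v)<0$, and $f''$ grows at most polynomially as $v\to-\infty$.
- **(A2)** The threshold is either *hard*, meaning $V_T<\infty$, or *soft*. Soft means that $V_T=\infty$, that $f>0$, $0\le f'\le Cf$ and $|f''|\le Cf$ for large $v$, and that $\int^\infty dv/f<\infty$.
- **(A3)** In the borderline case of a hard threshold with $\tau_r=0$ and $f(V_T)=f(V_R)$, the function $f$ is convex.

These assumptions cover the leaky model $f=-v$ with a hard threshold. They cover the quadratic model $f=v^2$ and the exponential model $f=-v+\kappa e^{(v-v_0)/\kappa}$, $\kappa>0$, with either kind of threshold. For hard thresholds we put
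$$\Delta=V_T-V_R,\qquad J=f(V_T)-f(V_R).$$

Since $b\ge1$ at low voltages, the length and the minimum voltage of an interspike interval have moments of all orders. The stationary density of active voltages is
$$p(v)=\frac{\nu}{D}\int_{\max(v,V_R)}^{V_T}\exp\Big(-\frac1D\int_v^z b\Big)\,dz .$$
The criterion involves
$$\Lambda=\frac1\nu\int f'(v)\,p(v)\,dv,\tag{2}$$
which is the mean of $\int f'(V)\,dt$ between a release and the next spike. For a soft threshold, $f'\le Cf$ gives $p\ge \mathrm{const}/b$ at large $v$, so $\Lambda=+\infty$.

As in [1], $\rho(c)$ is the correlation coefficient of $N_1(t)$ and $N_2(t)$ in the limit $t\to\infty$. Unless stated otherwise, the cells start in independent stationary states. We call a cell **reliable** if, in the stationary regime, its state is a measurable function of its past input.

**Theorem 1.** *Assume (A1)–(A3). Then $\rho(c)$ exists, and for $c<1$ it does not depend on the initial states. The **ceiling** $\rho_*=\lim_{c\uparrow1}\rho(c)$ exists, and $\rho(c)\le c\rho_*$. The following are equivalent:*

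*i) $\rho_*=1$; ii) the cell is reliable; iii) $\Lambda\le0$.*

*In particular, a soft threshold gives $\rho_*<1$ for all $\mu$, $\sigma$, $V_R$ and $\tau_r$.*

We first express $\rho(c)$ through single-cell quantities and show that i) and ii) are equivalent. We then follow two cells through a spike to connect ii) with iii).

*Nonlinear response calculations* – Let $u(X)$ be the mean time to the next spike. Its derivative gives a stochastic version of the phase response curve used in [3]:
$$Z(v)=-\nu u'(v)=\frac{\nu}{D}\int_0^\infty\exp\Big(-\frac1D\int_{v-s}^{v}b\Big)\,ds .\tag{3}$$
This function is positive and bounded, and it is strictly increasing on $(-\infty,v_-]$. We set $Z=0$ on refractory states. Since $u$ jumps by $1/\nu$ at each spike, Itô's formula gives
$$N(t)-\nu t-\nu\,[u(X(t))-u(X(0))]=\sigma\int_0^tZ(X)\,dW.\tag{4}$$
The terms in $u$ are bounded in $L^2$. Hence $\rho(c)$ is the long-time average of $c\,\mathbb E[Z(X_1)Z(X_2)]/\mathbb EZ^2$.

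Take a stationary cell defined for all times. For bounded $\varphi$, let $\hat\varphi(W)$ be the conditional expectation of $\varphi(X(0))$ given the past input. Our two cells are independent given their inputs, so martingale convergence yields
$$\mathbb E[\varphi(X_1(t))\varphi(X_2(t))]\longrightarrow\mathbb E[\hat\varphi(W_1)\hat\varphi(W_2)].\tag{5}$$
Let $\hat Z_k$ be the component of $\hat Z$ in the $k$th Wiener chaos. Mehler's formula gives
$$\rho(c)=\sum_{k\ge0}c^{k+1}\,\frac{\mathbb E\hat Z_k^2}{\mathbb EZ^2},\qquad \rho_*=\rho(1)=\frac{\mathbb E\hat Z^2}{\mathbb EZ^2}.\tag{6}$$
In particular $\rho(c)\le c\rho_*$. The first coefficient is the correlation susceptibility of [1], because $\mathbb EZ=d\nu/d\mu$ and $\sigma^2\mathbb EZ^2=\nu\,CV^2$, where $CV$ is the coefficient of variation of the interspike intervals.

To see that the initial states are irrelevant for $c<1$, write $W_1=cW_2+\sqrt{1-c^2}\,W'$. Run two copies of cell 1 from different states, with the same $W_2$, and with independent copies of $W'$ until they meet. Each spends all but a small fraction of its time either refractory or in a fixed compact subset of $(-\infty,V_T)$. From two such states they meet within a bounded time with probability bounded below. Indeed, their inputs form a nondegenerate planar Brownian motion, which can push both down until both are active and then make them cross. So the copies meet almost surely, and the limit in (5) is unchanged. The same argument applies to cell 2.

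Now take two stationary trajectories with the same input that are conditionally independent given that input. We call them the *stationary pair*. Future input is independent of their joint past, and the cell is reliable exactly when they coincide. By (6), $\rho_*=1$ exactly when $Z(X_1)=Z(X_2)$ almost surely in this pair. Thus ii) implies i).

Conversely, suppose that $Z(X_1)=Z(X_2)$ almost surely. Then the cells are active at the same times. If their voltages differed with positive probability, the input could take both below $v_-$ without a spike. The voltages would remain distinct, and $Z$ is injective there, a contradiction. Thus i) implies ii).

*Dependence of the ceiling on spike generation.* – Both cells now receive the same input $W$. The mechanism is as follows. At a hard threshold, noise closes a small voltage gap $g$ in a time of order $g^2$. After the reset, a lag $s$ reopens a gap of order $\sqrt s$. The two effects cancel, and the slope of $f$ decides the outcome. At a soft threshold the lag is of order $g$, so each spike turns $g$ into $\sqrt g$. The main task is to show that rare, very close encounters cannot undo the expansion.

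Fix $v_*\in(V_R,V_T)$. A *cycle* starts with cell 1 at $v_*$. It ends when cell 1, having fired once, next reaches $v_*$. The states of cell 2 at the ends of successive cycles form a Markov chain. After $n$ cycles, put
$$\ell_n=\log_+\frac1{|V_2-v_*|},$$
with $\ell_n=0$ if cell 2 is refractory. For a large parameter $y$, call an event *negligible* if its probability is $O(y^{-k})$ for every $k$, uniformly over the initial states considered.

**Lemma 1.** *Exclude the borderline case of (A3), and let $\ell_0\le y$. Outside a negligible event, $\ell_1\le5y$ for a hard threshold and $\ell_1\le0.9\,y$ for a soft one.*

**Lemma 2.** *Let the threshold be hard and $\ell_0=y$. Outside a negligible event,*
$$|\ell_1-\ell_0+Y|\le e^{-y/4},\qquad Y=\int f'(V_1)\,dt+\log|\xi'/\xi| .\tag{7}$$
*The integral runs over the times in the cycle when cell 1 is active. The last term is present only if $\tau_r>0$. Given the past at the first spike, $|\xi|$ and $|\xi'|$ are moduli of standard normal variables, independent up to a negligible event. In particular $\mathbb EY=\Lambda$, and each moment of $Y$ is bounded uniformly in $y$.*

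Both proofs use a coordinate $\chi$ that vanishes at threshold. For a hard threshold let $\chi=V_T-v$. For a soft one let $\chi(v)=\int_v^\infty dz/\beta(z)$, where $\beta$ is positive and $C^2$, equals 1 for $v\le v_*+1$, and equals $b$ for large $v$. Near a soft threshold,
$$d\chi=(-1+Db'/b^2)\,dt-(\sigma/b)\,dW .$$
By (A2), the coefficients $b'/b^2$ and $1/b$ are Lipschitz functions of $\chi$ that vanish at $\chi=0$.

The *gap* is $g=|\chi(V_1)-\chi(V_2)|$. A *stretch* is a maximal interval of the cycle in which both cells are active and neither fires. The following hold outside a negligible event.

**(a)** The cycle lasts at most $y$ and contains at most $y$ spikes. Up to time $y+1$, we have $|W(t)-W(t')|\le y|t-t'|^{0.49}$ whenever $|t-t'|\le1$.

**(b)** Within any stretch, $\log\min(g,1)$ changes by at most $\sqrt y$. For a hard threshold, $d\log g/dt$ is the average of $f'$ between the two voltages. The change is therefore at most
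$$B=\int\sup_{|v-V_1|\le1}\big(|f'(v)|+|f''(v)|\big)\,dt,$$
which has all moments. For a soft threshold this applies at voltages bounded above. At higher voltages the Lipschitz coefficients add to $\log g$ a bounded drift and a stochastic integral with bounded integrand. Their suprema over the cycle also have all moments.

**(c)** Let the threshold be soft and $h=e^{-qy}$, with $q>0$ fixed. A cell that is at $\chi=h$ at a given stopping time fires after a further time $h+O(h^{1.4})$. Indeed, until time $2h$ and while $\chi\le2h$, we have $\chi=h-t+O(h^2)$ plus a martingale with quadratic variation $O(h^3)$. The exponential martingale inequality gives the claim.

*Proof of Lemma 1.* Let $h=e^{-qy}$. Put $\gamma=3/2$ for a hard threshold and $\gamma=2/3$ for a soft one. Call a release at time $r$ *isolated* if the other cell is not released during $[r-2h,r]$. We claim that, outside a negligible event, no isolated release finds the other cell active within $h^\gamma$ of $V_R$.

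If $r\le2h$ this is clear, because cell 1 is still near $v_*$. Otherwise let cell $i$ be the one released and cell $j$ the other, and suppose $|V_j(r)-V_R|\le h^\gamma$. By (a), cell $j$ stays near $V_R$ during $[r-2h,r]$, so its drift is bounded there.

If $\tau_r>0$, then $t=r-h$ is a stopping time. If $\tau_r=0$ and the threshold is soft, let $t$ be the first time in this interspike interval at which $\chi(V_i)=h$. In both cases $r=t+h+O(h^{1.4})$, so by (a)
$$V_R=V_j(t)+\sigma[W(t+h)-W(t)]+O(h^{2/3}).$$
Given the past at $t$, this has probability $O(h^{1/6})$. Summing over the $O(y)$ releases proves the claim in these cases.

It remains to treat a hard threshold with $\tau_r=0$ and $J\ne0$. Choose $t\in h\mathbb N$ with $h\le r-t<2h$. During $[t,r)$ the two voltages are within $h^{0.48}$ of $V_T$ and $V_R$. Hence $V_i-V_j$ has derivative $J+O(h^{0.48})$, and it ends within $h^{3/2}$ of $\Delta$. It follows that
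$$r-t=s+O(h^{1.48}),\qquad s=\frac{\Delta-V_i(t)+V_j(t)}{J}.$$
Here $s$ is known at time $t$ and is at least $h/2$. Since cell $i$ fires at $r$,
$$V_T=V_i(t)+\sigma[W(t+s)-W(t)]+O(h^{0.7}),$$
which has conditional probability $O(h^{0.2})$.

Only grid times with $V_i(t)\ge V_T-h^{0.48}$ contribute. Each is followed by a spike within time $h^{0.96}$ with probability bounded below, so their expected number up to time $y$ is $O(yh^{-0.04})$. The total probability is $O(yh^{0.16})$, and the claim follows.

Apply the claim first with $h^\gamma=e^{-y}$. Let $T_1$ be the time at which cell 1 fires. Every release before $T_1$ is isolated, so every stretch before $T_1$ begins with a gap of at least $e^{-y}$. By (b), when such a stretch ends in a spike, the other cell has $\chi\ge e^{-y-\sqrt y}$.

Put $h'=e^{-3y}$ for a hard threshold and $h'=e^{-1.2y}$ for a soft one. By (a) or (c), respectively, the other cell does not fire within the next $2h'$. Nor can a refractory cell fire so soon. Thus cell 2 has no spike within $2h'$ of $T_1$, and all releases in the cycle are isolated at scale $h'$.

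Now apply the claim with $h'$. If cell 2 is active at the end of the cycle, the last stretch begins with a gap of at least $h'^{\gamma}$. By (b), $\ell_1\le\gamma\log(1/h')+\sqrt y$. This equals $4.5y+\sqrt y$ in the hard case and $0.8y+\sqrt y$ in the soft case. ∎

*Proof of Lemma 2.* In a stretch with $g\le e^{-y/2}$, the change in $\log g$ equals $\int f'(V_1)\,dt$ up to $Be^{-y/2}$. It therefore suffices to follow the gap through the spike.

Let $T$ be the time of the first spike, $g$ the gap at that time, and $s$ the lag until the other cell fires. By (b), $|\log g+y|\le\sqrt y$. Let $\vartheta(z)$ be the first time at which $\sigma[W(T+\cdot)-W(T)]$ reaches $z$. Outside a negligible event, $g^{2.1}\le\vartheta(g)\le\vartheta(2g)\le g^{1.9}$. Since the drift is bounded near $V_T$,
$$\vartheta(g-Cg^{1.9})\le s\le\vartheta(g+Cg^{1.9}).$$
The outer terms differ by more than $g^3$ with probability $O(g^{0.4})$. Hence $s=\vartheta(g)\,(1+O(g^{0.9}))$ outside a negligible event.

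If $\tau_r=0$, the noise that carries the lagging cell to threshold also moves the leader. The new gap is then $g+O(s)=g\,(1+O(g^{0.9}))$.

If $\tau_r>0$, define $|\xi|$ by $\vartheta(g)=g^2/(\sigma\xi)^2$, and put
$$\xi'=\frac{W(T+\tau_r+s')-W(T+\tau_r)}{\sqrt{s'}},\qquad s'=\min(s,\tau_r).$$
The stated laws follow from the reflection principle and the strong Markov property at $T$ and $T+\tau_r$. Outside a negligible event, $s<\tau_r$ and $g^{0.1}\le|\xi'|\le y$. The gap at the second release is then
$$\sigma\sqrt s\,|\xi'|+O(s)=g\,|\xi'/\xi|\,\big(1+O(g^{1/2})\big).$$
In both cases the gap stays below $e^{-y/2}$ for the rest of the cycle, which proves (7). ∎

For later use we note what these proofs need when the threshold is hard and $\tau_r>0$. They use the modulus of continuity only on unit windows after $O(y)$ stopping times, and they do not use the length of the cycle. Their constants depend only on:

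- $\sigma$, and bounds for $b$ within distance 1 of $V_R$, $v_*$ and $V_T$;
- lower bounds for $\tau_r$ and for the distances between these three points;
- the moments of $B$ and of the number of spikes in a cycle.

*Proof that $\Lambda>0$ implies unreliability.* The borderline case does not arise, because convexity and $J=0$ give $\Lambda\le0$ by the direct calculation (11) below.

For a soft threshold, Lemma 1 gives $\mathbb E\ell_1\le0.9\,\ell_0+C$. For a hard one it gives $\mathbb E\ell_1^k\le C_k(1+\ell_0)^k$. Together with Lemma 2 and the Cauchy–Schwarz inequality, this shows that $\ell_1-\ell_0$ has bounded moments, and that its mean is $-\Lambda+O(\ell_0^{-k})$ for every $k$. In both cases there are $\varepsilon>0$ and $L$ such that
$$\mathbb E[\ell_1-\ell_0]\le-\varepsilon+C\,\mathbf 1\{\ell_0\le L\}\tag{8}$$
from every state with $\ell_0<\infty$. Sum over cycles and use $\ell_n\ge0$. In the long run, the expected fraction of cycles with $\ell_n\le L$ is at least $\varepsilon/C$.

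Cells started in independent stationary states begin a cycle with $\ell_0<\infty$ with positive probability. Let $\varphi$ be the indicator of a sufficiently small interval around $v_*$. Whenever $\ell_n\le L$, we have $\varphi(X_1)=1$ and $\varphi(X_2)=0$ for a fixed time, with probability bounded below. The cycle lengths obey the law of large numbers, so $\mathbb E[\varphi(X_1(t))-\varphi(X_2(t))]^2$ does not tend to zero. By (5), $\hat\varphi\ne\varphi(X(0))$, and the cell is unreliable. ∎

*Proof that $\Lambda\le0$ implies reliability.* The threshold is hard. We use a test function of Lamperti's type [18], which also handles $\Lambda=0$.

First, $\mathbb EY^2$ is bounded below. With probability bounded below, cell 1 spends so long under $v_-$ before the first spike that the conditional mean of $Y$ at that spike is less than $-1$.

Let $G(\ell)=\ell-\sqrt\ell$ for $\ell\ge1$, and $G(\ell)=0$ for $\ell<1$. Put $\zeta_n=G(\min(\ell_{n+1},2\ell_n))-G(\ell_n)$. If $\ell_0=y$ exceeds a large constant $L$, then Lemma 2 and Taylor's formula give
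$$\mathbb E\zeta_0=-\Lambda G'(y)+\tfrac18y^{-3/2}\,\mathbb EY^2+O(y^{-2})>0,\qquad\mathbb E|\zeta_0|\le C .$$
Let $\tau$ be the first $n\geq1$ with $\ell_n\le L$. If $\ell_0>L$ and $\mathbb E\tau<\infty$, optional stopping gives
$$0\le\mathbb E\sum_{n<\tau}\zeta_n\le G(L)-G(\ell_0)<0,$$
which is impossible. So $\mathbb E\tau=\infty$ whenever $\ell_0>L$. This includes $\ell_0=\infty$, where the cells coincide forever.

From any state, $\ell_1>L$ with positive probability. The input can take both cells below $v_-$ without a spike, hold them there until the gap is as small as we wish, and return cell 1 to $v_*$ in unit time. Lemma 2 then applies. Hence $\mathbb E\tau=\infty$ from every state.

Sampling the stationary pair at the ends of its cycles gives an invariant probability measure for the chain. By Kac's formula, the integral of $\mathbb E\tau$ over $\{\ell\le L\}$ is at most one. This set therefore has measure zero for every large $L$. The two cells coincide, which completes the proof of Theorem 1. ∎

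*Dependence of the ceiling on firing rate.* – We now fix $\sigma$ and raise $\mu$, so that $\nu$ increases from $0$ to $1/\tau_r$. Hard thresholds show two further features: a single transition, and an explicit ceiling at saturation.

**Theorem 2.** *Assume (A1), a hard threshold, and convex $f$. If $J\le0$, then $\rho_*=1$ at every rate. If $J>0$ and $f''>0$, there is a rate $\nu_c\in(0,1/\tau_r)$ such that $\rho_*=1$ for $\nu\le\nu_c$ and $\rho_*<1$ for $\nu>\nu_c$.*

**Theorem 3.** *Assume (A1), a hard threshold, $\tau_r>0$ and $J>0$. Then for every fixed $\sigma$,*
$$\lim_{\mu\to\infty}\rho_*=\left(1+\frac{2\tau_r}{\pi^2}\,\frac{f(V_T)-f(V_R)}{V_T-V_R}\right)^{-1}.\tag{9}$$

*Proof of Theorem 2.* Inserting $p$ into (2) gives
$$\Lambda=\frac1D\int_0^\infty e^{-\mu s/D}K(s)\,ds,\qquad K(s)=\int_If'w\,dv,\tag{10}$$
where $I=[V_R-s,V_T-s]$ and $w(v)=\exp(-\frac1D\int_v^{v+s}f)$. By convexity, $\omega=we^{sf/D}$ is nonincreasing in $v$.

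Suppose that $f\le f(\alpha)$ on an interval $[\alpha,\alpha']$. The function $H=\frac Ds(e^{-sf(\alpha)/D}-e^{-sf/D})$ is nonpositive there and vanishes at $\alpha$. Therefore
$$\int_\alpha^{\alpha'}f'w\,dv=\omega(\alpha')H(\alpha')-\int_\alpha^{\alpha'}H\omega'\,dv\le0.\tag{11}$$
If $J\le0$, convexity lets us take $[\alpha,\alpha']=I$ for every $s$. Hence $\Lambda\le0$.

Now let $J>0$ and $f''>0$, and suppose that $K(s)=0$. We claim that $\int_{I\cap\{f>\theta\}}f'w\ge0$ for every $\theta$. If $\theta\ge f(V_R-s)$, then $f'>0$ on this set. Otherwise its complement in $I$ is empty or is an interval to which (11) applies, and the claim follows from $K(s)=0$. Integrating over $\theta$ gives $\int_Iff'w\ge0$, and so
$$K'(s)=-\int_I(f''+ff'/D)\,w\,dv<0 .$$
Since $K(0)=J>0$ and $K<0$ for large $s$, the function $K$ has exactly one zero $s_0$. By (10), $e^{\mu s_0/D}\Lambda$ increases strictly from $-\infty$ to $+\infty$ with $\mu$. Theorem 1 finishes the proof. ∎

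*Proof of Theorem 3.* The pair turns out to spend almost all of its time either nearly synchronous or with disjoint active periods. We find the weights of these two regimes by balancing the flux between them.

*Scaling.* Take $c=1$. Measure voltage in units of $\sigma^2/\mu$ and time in units of $\sigma^2/\mu^2$, and define $\ell$ in these units. The noise then has unit strength, and the drift is $1+O(1/\mu)$ above the original voltage $V_R-1$. The distance from reset to threshold is $A=\mu\Delta/\sigma^2$. The mean interspike interval is $R\sim\tau_r\mu^2/\sigma^2$.

By the remark after the proof of Lemma 2, both lemmas hold uniformly in $\mu$. By (10), $\mu\Lambda\to J$. Since $b\ge\mu/2$, an active period falls below $V_R-1$ or lasts longer than $2A$ only with exponentially small probability. The increments used below have polynomially bounded moments, so we may ignore such periods.

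Let $Q$ be the law of the state at the start of a cycle, averaged over the first $n$ cycles. As $n\to\infty$, the $Q$-mean increment over one cycle of any bounded function of the state tends to zero.

The same holds for $\ell$. First, $\ell_0<\infty$ almost surely, because distinct voltages fire at distinct times, and a cell's voltage has no atom at the other's release, which is known in advance. Next, (8) and the moment bounds give $\mathbb E[\ell_1^2-\ell_0^2]\le C$. Thus $(\ell_n-\ell_0)/n$ tends to zero in probability, and it is bounded in $L^2$. We take $n$ so large that the mean increments used below are $o(1/\mu)$, and call this *balance*.

*The phase difference.* By (4), $m=u(X_2)-u(X_1)+R(N_1-N_2)$ is a continuous martingale. In the original units, (3) gives $\mu Z/\nu=1+O(1/\mu)$ for active cells. So the quadratic variation of $m$ over a cycle is the time during which exactly one cell is active, up to a factor $1+o(1)$ and an additive $O(1/\mu)$.

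Let $m_0,m_1$ be the values of $m$ at the start and end of a cycle, shifted by a common multiple of $R$ so that $x=|m_0|\le R/2$. If $x$ is below a small multiple of $A$, the gap is $x(1+O(1/\mu))$, and the time just described is twice the passage time across this gap. For larger $x$ the law of large numbers shows that it is of order $A$, and equal to $2A(1+o(1))$ when $x>4A$. The Burkholder–Davis–Gundy inequalities give, for each $k\ge1$,
$$\|m_1-m_0\|_k\asymp\sqrt{\min(x,A)}\quad(x\ge1),\qquad\|m_1-m_0\|_k=O(1)\quad(x\le1).\tag{12}$$
By (5) and (6), also
$$\mathbb E_Q(m_1-m_0)^2=2A\,(1-\rho_*+o(1)).\tag{13}$$

On $[-R,R]$, the function $|m|-m^2/R$ agrees with an $R$-periodic function. Apply balance to the translate of this periodic function by $z$, and use the martingale property and (13). Uniformly in $z$,
$$\mu\,\mathbb E_Q\big[\,|m_1-z|-|m_0-z|\,\big]=\frac{2\Delta}{\tau_r}(1-\rho_*)+o(1),\tag{14}$$
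where the shift is now chosen so that $|m_0-z|\le R/2$.

By Jensen's inequality, every state contributes nonnegatively to the expectation in (14). For $1\le|z|\le8A$, (12) shows that states with $x\ge1$ lying within a small multiple of $\sqrt{|z|}$ of $z$ contribute at least a constant times $\sqrt{|z|}$. Covering a dyadic interval by such windows gives
$$Q(z\le x\le2z)=O(1/\mu),\qquad1\le z\le4A.\tag{15}$$
Hence $Q(1\le x\le4A)\to0$, and (13) yields $\rho_*=Q(x<1)+o(1)$.

*The limiting cycle.* Let $x$ lie in a compact subset of $(0,\infty)$. As $\mu\to\infty$ the gap becomes constant within stretches. The lag converges in law to the time $s$ at which $t+W(t)$ first reaches $x$. Then $m_1$ converges to $\operatorname{sgn}(m_0)\,(s+W'(s))$, where $W'$ is an independent Brownian motion. Let $P$ be the resulting kernel from $x$ to $x'=|m_1|$.

Write $n_s$ for the centered normal density of variance $s$. The lag has density $(x/s)\,n_s(x-s)$. With $\Pi(dx)=(1+e^{-2x})\,dx/x$, we have
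$$\Pi(dx)\,\frac xs\,n_s(x-s)\,ds=\frac{ds}{s}\,\big[n_s(x-s)+n_s(x+s)\big]\,dx.\tag{16}$$
The bracket is the density of $|s+W'(s)|$. Thus $x$ and $x'$ are independent and identically distributed given $s$, and $P$ is reversible for $\Pi$.

The moments of $\log(x'/x)$ are bounded uniformly in $x$. Hence the cutoffs $\phi_L=(1-|\log x|/L)_+$ have Dirichlet energy $O(1/L)$. An irreducible reversible chain is recurrent if it has cutoffs that increase to one with energy tending to zero. Its $\sigma$-finite subinvariant measures are then multiples of the reversible measure [19].

We need two integrals. Since $x'-x$ has mean $2\,\mathbb E(s+W'(s))_-$, (16) gives
$$\int(Px-x)\,d\Pi=2\int_0^\infty\!\!\int_0^\infty z\,n_s(z+s)\,\frac{ds}s\,dz=2\int_0^\infty e^{-2z}dz=1.\tag{17}$$
For $\ell=\log_+(1/x)$, reversibility gives
$$\int\phi_L\,(P\ell-\ell)\,d\Pi=-\frac12\iint[\phi_L(x')-\phi_L(x)]\,[\ell(x')-\ell(x)]\,P(x,dx')\,\Pi(dx).$$
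On $e^{-L}<x<1$ we have $\phi_L=1-\ell/L$, and this interval has $\Pi$-measure $2L+O(1)$. As $x\to0$, the mean square increment of $\ell$ tends to $\mathbb E\log^2|\xi'/\xi|=\pi^2/4$. The moment bounds make the contributions from the ends of the interval $o(1)$. Therefore
$$\lim_{L\to\infty}\int\phi_L\,(P\ell-\ell)\,d\Pi=\frac{\pi^2}4.\tag{18}$$

*Passing to the limit.* Since $Px-x>0$, (14) with $z=0$ shows that $\mu Q$ is bounded on compact subsets of $0<x<\infty$.

To control small $x$, apply balance to $1/(1+\ell)$. By Lemma 2, its mean increment is at least a constant times $\ell_0^{-3}$ for large $\ell_0$, because $\Lambda>0$ and $\mathbb EY^2$ is close to $\pi^2/4$. From other states the mean increment is at least $-\mathbb P(\ell_1>0)$, and by (12) this probability is $O(x^{-k})$ for large $x$. With (15) we obtain
$$\int_{x\le1}(1+\ell)^{-3}\,dQ+\int_{x>1}x^{-1}\,dQ=O(1/\mu).\tag{19}$$

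Pass to a subsequence along which $\rho_*\to\rho_\infty$ and the $x$-marginal of $\mu Q$ converges vaguely. By Fatou's lemma the limit is subinvariant for $P$, so it equals $a\Pi$ for some $a\ge0$. Consider two functions of the initial state:
$$\psi_1=\mathbb E\big[|m_1|-|m_0|\big],\qquad\psi_2=\mathbb E[\ell_1-\ell_0]+\Lambda\,\mathbf 1\{x<1\}.$$
They converge locally uniformly to $Px-x$ and $P\ell-\ell$.

Both are $O(\ell_0^{-4})$ for large $\ell_0$, uniformly in $\mu$, by the two lemmas and (12). Both are also $O(x^{-2})$ for large $x$. For $\psi_1$ this follows from (12), since $\psi_1=2\,\mathbb E[|m_1|;\,m_0m_1<0]$. For $\psi_2$ it follows from Lemma 1, which gives $\psi_2\le C\,\mathbb P(\ell_1>0)^{1/2}$.

So (19) lets us pass to the limit in $\mu\int\psi_1\,dQ$ and $\mu\int\psi_2\,dQ$. For the first we use (14) and (17). For the second we use balance for $\ell$ and (18). The results are
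$$\frac{2\Delta}{\tau_r}(1-\rho_\infty)=a,\qquad J\rho_\infty=\frac{\pi^2}4\,a .$$
Eliminating $a$ proves (9). ∎

In summary, leaky cells have $\rho_*=1$ at every rate, and cells with a soft threshold and finite reset have $\rho_*<1$ at every rate. The quadratic model with finite threshold has a transition exactly when $|V_R|<V_T$. The choice $V_T=-V_R=10$ made in [1] lies on the boundary, and has $\rho_*=1$ throughout. With $V_T=10$, $V_R=0$ and $\tau_r=0.5$, the limit (9) is about $0.497$.

*Effects of heterogeneity.* – Let the two cells have different drifts and parameters, each satisfying (A1)–(A3). The derivation of (6) gives the same series, with inner products of the two cells' chaos components as coefficients. The Cauchy–Schwarz inequality then yields
$$\rho_{12}(c)\le\sqrt{\rho_1(c)\,\rho_2(c)}\le c\,\sqrt{\rho_{*,1}\,\rho_{*,2}},\tag{20}$$
where $\rho_i$ refers to a pair of copies of cell $i$. To first order in $c$, the first inequality is the factorization found in [1]. One unreliable cell is therefore enough to cap the correlation of a pair.

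There is also a consequence for coding. Repeat a frozen input over trials with independent stationary initial states and no private noise. By (6), a fraction $1-\rho_*$ of the count variance remains across trials, so the long-window Fano factor is $(1-\rho_*)\,CV^2$. Now consider a population of cells as in the second part of Theorem 2, with mean inputs tuned to a stimulus. Cells firing at or below $\nu_c$ have Fano factor zero. Cells that the stimulus drives above $\nu_c$ generate trial-to-trial variability of their own. A simulation that rounds spike times to a grid can hide this, because two cells become identical once they fire in the same step.

Our proofs concern white noise and a single voltage variable. They give the size of the ceiling only in the limit (9), and leave open its size at moderate rates and for soft thresholds. Synaptic filtering modifies the relation between lag and gap at short lags, so it requires a separate analysis. The same is true of adaptation currents and recurrent coupling.
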